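# ℓ-diversity clustering on the line with any number of colors

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Let $C$ be a set of $n$ points, where each point $c$ has a color $col(c)$ and $m$ colors occur in total. Call a set of points *colorful* if no color occurs in it twice. For an integer $\ell$, an *ℓ-diversity clustering* is a partition of $C$ into colorful clusters of size at least $\ell$. The *min-max version* of the ℓ-diversity clustering problem minimizes the largest diameter of a cluster, and the *min-sum version* minimizes the sum of the diameters. The problem comes from privacy-preserving data publication [4, 7]. We assume $2\le \ell\le m$, as the other cases are trivial.

For general metrics, Li, Yi and Zhang [7] gave a 2-approximation algorithm for the min-max version and proved that a smaller ratio is NP-hard. The case $\ell=2$ asks for a partition of a graph into edges and triangles, so it takes polynomial time [5]. On the line, Ghinita et al. [4] solved a related problem by dynamic programming. Akagi and Nakano [1] then solved the present problem on the line in $O(2^m(\frac nm+1)^m)$ time, which to our knowledge is the best earlier bound. This bound is exponential in the number of colors, even for $\ell=3$.

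In this paper we bound the exponent in terms of $\ell$ alone. When the points are on the line, we solve both versions exactly in

$$O\!\left(\ell\log\ell\cdot 2^h\binom mh\Big(\frac nm+1\Big)^h\right)\ \text{time, where } h=\min\{m,\,2\ell-1\}.$$

This is $O(n^{2\ell-1})$ for every $m$. Thus **for each fixed $\ell$ the problem on the line is solvable in polynomial time, however many colors there are**. For example, with $\ell=3$ and 50 colors the bound drops from $O(n^{50})$ to $O(n^5)$. For $m<2\ell$ our exponent is the same as that of [1].

We also prove two lower bounds for the min-max version on the line, both already for $m=\ell+1$. Under the Exponential Time Hypothesis (ETH) the exponent must grow linearly with $\ell$, so ours is optimal up to a constant factor. When $\ell$ is part of the input, every approximation ratio below 2 is NP-hard, so the ratio of [7] is optimal even on the line unless P = NP.

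Section 2 describes the algorithm, Section 3 proves the lower bounds, and Section 4 concludes the paper.

## 2 Our algorithm

The dynamic program of [1] removes clusters from left to right and records, for every color, how many points have been removed. We show that in a suitable optimal solution, at every step, all but at most $2\ell-1$ colors have been removed exactly up to one common point. Ordering properties like Lemmas 1 and 2 go back to [1, 4]; in particular, Lemma 2 is the monotonicity used in [1]. The new ingredient is Lemma 3.

Number the points $1,\dots,n$ from left to right, breaking ties arbitrarily, and identify each point with its number. Let $x(p)$ be the coordinate of $p$. The *span* of a cluster is the shortest interval containing it.

Fix either version of the problem, and assume that a solution exists. Let $k$ be the **largest** number of clusters in an optimal solution.

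**Lemma 1.** Some optimal solution has $k$ clusters whose spans $[a_t,b_t]$ satisfy $a_1\le\dots\le a_k$ and $b_1\le\dots\le b_k$.

**Proof.** Among the optimal solutions with $k$ clusters, take one with the least sum of squared diameters. It suffices to show that no two clusters $A,B$ have spans $[a,b]$, $[a',b']$ with $a<a'\le b'<b$. We can then sort the spans lexicographically.

Suppose that such $A,B$ exist. We divide $A\cup B$ into new clusters $A'$ inside $[a,b']$ and $B'$ inside $[a',b]$.

Say that $e$ colors occur in both $A$ and $B$. For each of them, put the left point in $A'$ and the right point in $B'$. These points fit, because one of the two lies in $[a',b']$.

The remaining points have distinct colors. Say that $\lambda$ of them lie left of $a'$, that $\mu$ lie in $[a',b']$, and that the others lie right of $b'$. Note that $e+\mu\ge|B|\ge\ell$. Put the $\lambda$ left points and $\max\{0,\ell-e-\lambda\}\le\mu$ of the middle points in $A'$, and put the rest in $B'$. Then $|A'|\ge\ell$. If $A'$ took no middle point, then $|B'|\ge e+\mu\ge\ell$. Otherwise $|A'|=\ell$, and $|B'|=|A|+|B|-\ell\ge\ell$.

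The lengths $b'-a$ and $b-a'$ are both less than $b-a$, and their sum is $(b-a)+(b'-a')$. So the new solution is also optimal. Its sum of squared diameters is smaller by at least $2(a'-a)(b-b')>0$, which contradicts our choice. □

Fix the intervals $W_t=[a_t,b_t]$ of Lemma 1. Consider all ℓ-diversity clusterings $(\mathcal C_1,\dots,\mathcal C_k)$ in which each $\mathcal C_t$ lies inside $W_t$. All of them are optimal. Let $\mathcal P=(\mathcal C_1,\dots,\mathcal C_k)$ be one for which the vector

$$\Big(\sum_{p\in\mathcal C_1}p,\ \sum_{p\in\mathcal C_2}p,\ \dots,\ \sum_{p\in\mathcal C_k}p\Big)\tag{1}$$

is lexicographically smallest. Write $t(p)$ for the index of the cluster containing $p$.

If $p<q$ and $t(p)\ge t(q)$, then

$$a_{t(q)}\le a_{t(p)}\le x(p)\le x(q)\le b_{t(q)}\le b_{t(p)},\tag{2}$$

so each of the two points lies in the interval of the other's cluster.

**Lemma 2.** If $p<q$ and $col(p)=col(q)$, then $t(p)<t(q)$.

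**Proof.** Clusters are colorful, so $t(p)\ne t(q)$. If $t(p)>t(q)$, then by (2) we may exchange $p$ and $q$, which decreases (1). □

**Lemma 3.** There are no colorful sets $L,R\subseteq C$ with $|L|=|R|=\ell$ such that $p<q$ and $t(p)\ge t(q)$ for all $p\in L$ and $q\in R$.

**Proof.** Suppose that $L$ and $R$ exist. By Lemma 2 the $2\ell$ points of $L\cup R$ have distinct colors. Define a directed bipartite graph with sides $L$ and $R$. For $u,v$ on opposite sides, there is an arc $u\to v$ if the cluster of $u$ has no point of color $col(v)$. The ends of an arc lie in different clusters. Hence $t(q)<t(p)$ whenever $p\in L$ and $q\in R$ are joined by an arc in either direction.

*Case 1: no arc goes from $L$ to $R$.* Let $c=\max L$. Every cluster that meets $L$ contains all $\ell$ colors of $R$. By Lemma 2, its point with the color of $q\in R$ is at least $q$. So every such cluster has at least $\ell$ points greater than $c$.

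Let $A$ be the cluster containing $\min L$. Split it into $A^-=\{p\in A: p\le c\}$ and $A^+=\{p\in A:p>c\}$. Then move into $A^-$ every point of $L$ whose color is missing from $A^-$. Now $A^-$ is colorful and contains the $\ell$ colors of $L$. The set $A^+$, and every cluster that gave up a point, has at least $\ell$ points greater than $c$. So we have an ℓ-diversity clustering with $k+1$ clusters.

If $[a,b]$ is the span of $A$, then $A^-$ lies in $[a,x(c)]$ and $A^+$ lies in $[x(c),b]$. No other cluster has grown. Thus neither the largest diameter nor the sum of the diameters has increased. This contradicts the choice of $k$.

*Case 2: some arc goes from $L$ to $R$.* Start with this arc, and follow arcs until a vertex repeats or has no outgoing arc. We obtain one of the following:

- a simple directed cycle $v_0\to v_1\to\dots\to v_r=v_0$; or
- a simple directed path $v_0\to v_1\to\dots\to v_r$, where $r\ge1$, $v_0\in L$, and $v_r$ has no outgoing arc.

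Simultaneously for $i=1,\dots,r$, move $v_i$ into the original cluster of $v_{i-1}$. By (2), each cluster stays inside its interval. The moved points have distinct colors, and each enters a cluster that lacked its color. So the clusters stay colorful.

For a cycle, no size changes. For a path, only the cluster of $v_r$ can shrink, and only by one point. That cluster contained $v_r$ and all $\ell$ colors of the opposite side, so it had at least $\ell+1$ points. Hence the result is an ℓ-diversity clustering.

Let $s=\min_{0\le i\le r}t(v_i)$, where $t$ still refers to $\mathcal P$. The clusters before $\mathcal C_s$ are unchanged. Each $v_i\in L$ has a neighbor on the cycle or path with a smaller cluster index. Therefore every $v_i$ in $\mathcal C_s$ belongs to $R$. Each of these points leaves $\mathcal C_s$, and is replaced either by a smaller point from $L$ or by nothing. So (1) decreases, which contradicts the choice of $\mathcal P$. □

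We now define the subproblems. A set $S\subseteq C$ is a *prefix* if it contains an initial segment, possibly empty, of each color class. The *front point* of a color is its smallest point outside $S$, and the *rear point* is its largest point in $S$, when these exist.

A *code* is a colorful set $X$ with $\ell\le|X|\le 2\ell-1$. Let $L$ consist of its $\ell$ smallest points, let $c=\max L$, and let $R=X\setminus L$. Define a prefix $K(X)$ color by color:

- for the color of $p\in L$, take the points smaller than $p$;
- for the color of $q\in R$, take the points up to and including $q$;
- for every other color, take the points smaller than $c$.

For each code $X$ and each $Z\subseteq X$ with $|Z|\ge\ell$, create an arc

$$K(X)\setminus Z\ \longrightarrow\ K(X)\cup Z$$

with label $Z$. Both ends are prefixes, and the head is the disjoint union of the tail and $Z$. Let $G$ be the directed graph formed by these arcs and their ends, together with the vertices $\emptyset$ and $C$. It is acyclic.

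**Lemma 4.** (a) The labels of every path from $\emptyset$ to $C$ in $G$ form an ℓ-diversity clustering. (b) Some such path has the labels $\mathcal C_1,\dots,\mathcal C_k$.

**Proof.** (a) The labels partition $C$, and each is colorful with at least $\ell$ points.

(b) Fix $t$, and let $I=\mathcal C_1\cup\dots\cup\mathcal C_{t-1}$, $Z=\mathcal C_t$ and $J=I\cup Z$. By Lemma 2, $I$ and $J$ are prefixes. Each point of $Z$ is both a front point of $I$ and a rear point of $J$.

Let $L$ be the set of the $\ell$ smallest front points of $I$, and let $c=\max L$. Let $R$ be the set of rear points of $J$ greater than $c$. For $p\in L$ and $q\in R$ we have $p<q$ and $t(p)\ge t\ge t(q)$. So $X=L\cup R$ is colorful by Lemma 2, and $|R|\le\ell-1$ by Lemma 3. Thus $X$ is a code. A point of $Z$ is in $L$ if it is at most $c$, and in $R$ otherwise. Hence $Z\subseteq X$.

By definition, $K(X)$ agrees with $I$ on the colors of $L$, and with $J$ on the colors of $R$. On any other color, $I$ and $J$ agree. The front point of such a color, if any, is greater than $c$, and its rear point, if any, is smaller than $c$. So $K(X)$ agrees with both $I$ and $J$ on that color.

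Therefore $I\subseteq K(X)\subseteq J$, and the pair $(X,Z)$ gives the arc $I\to J$. □

Storing $m$ counts per vertex would be wasteful, so we use short names. Let $S$ be a prefix with at least $\ell$ front points. Its *name* consists of its $\ell$ smallest front points, together with all rear points greater than every one of these. The three rules defining $K$ recover $S$ from its name, so different prefixes have different names. The prefix $C$ gets a special name. Any other prefix with fewer than $\ell$ front points has no outgoing arc, and we discard it together with its incoming arcs.

**Lemma 5.** After $O(n\ell)$ preprocessing on the sorted points, the following takes $O(\ell\log\ell)$ time for a pair $(X,Z)$: compute the names of both ends of its arc, or find that the arc is discarded. Each name has at most $2\ell-1$ points.

**Proof.** For each point $c$, consider the first point after $c$ of each color, and store the $3\ell$ smallest of these, or all of them if there are fewer. To get the list for $c$ from the list for $c+1$, delete the entry of color $col(c+1)$ if there is one, prepend $c+1$, and truncate. This takes $O(n\ell)$ time in total. Also store the predecessor and successor of each point within its color.

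Let $S$ be an end of the arc, and let $L,c,R$ be as in the definition of $K(X)$. For the color of $p\in X$, the front and rear points of $S$ are among $p$, its predecessor and its successor. For every other color, the front point is the first point of that color after $c$. Since $|X|\le2\ell-1$, the list for $c$ contains the $\ell$ smallest of these other front points, or all of them. Sorting $O(\ell)$ candidates thus gives the $\ell$ smallest front points of $S$, or shows that there are fewer than $\ell$.

Only the $\ell-1$ colors of $L\setminus\{c\}$ can have a front point smaller than $c$. So the $\ell$-th smallest front point is at least $c$. A rear point beyond it must have a color of $R$, and there are at most $\ell-1$ such colors to check. □

The whole procedure is shown below. Here $\oplus$ means max for the min-max version and $+$ for the min-sum version.

**Algorithm 1** cluster by codes $(C,\ell)$

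```
sort C and do the preprocessing of Lemma 5
for each colorful X with ℓ ≤ |X| ≤ 2ℓ−1 do
    for each Z ⊆ X with |Z| ≥ ℓ do
        unless it is discarded, record the arc K(X)\Z → K(X)∪Z
        by its label Z and the names of its ends
radix sort the names and merge equal ones, obtaining G
set cost(∅) = 0, and cost(S) = ∞ for every other vertex S
for each vertex I in topological order do
    for each arc I → J, with label Z, do
        if cost(I) ⊕ diam(Z) < cost(J) then
            set cost(J) = cost(I) ⊕ diam(Z) and store this arc at J
if cost(C) = ∞ then report that there is no solution
else follow the stored arcs back from C and return their labels
```

By Lemma 4 the algorithm returns an optimal solution if one exists. Otherwise it reports failure, since Lemma 4(a) holds for every input.

It remains to bound the running time. Let $n_j$ be the number of points of color $j$, and let $h=\min\{m,2\ell-1\}$. Every code is obtained by choosing $h$ colors and then at most one point of each. By Maclaurin's inequality, the number of codes is at most

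$$\sum_{H\subseteq\{1,\dots,m\},\,|H|=h}\ \prod_{j\in H}(n_j+1)\ \le\ \binom mh\Big(\frac nm+1\Big)^h .$$

The codes can be listed in $O(\ell)$ time each, by choosing their exact color set first. Each code gives at most $2^h$ arcs. Naming, radix sorting and the dynamic program take $O(\ell\log\ell)$ time per arc, plus $O(n\ell)$. The additive term $O(n\log n+n\ell)$ is dominated, because $\binom mh(\frac nm+1)^h\ge(1+\frac nh)^h\ge(1+\frac n2)^2$. Finally, since $\ell\le h$ and $m\le n$,

$$\ell\log\ell\cdot2^h\binom mh\Big(\frac nm+1\Big)^h\le \frac{h\log h\cdot4^h}{h!}\,n^h=O(n^h).$$

We have proved the following.

**Theorem 1.** For $n$ points on the line with $m$ colors and $2\le\ell\le m$, the min-max and min-sum versions of the ℓ-diversity clustering problem can be solved in $O\big(\ell\log\ell\cdot2^h\binom mh(\frac nm+1)^h\big)$ time, where $h=\min\{m,2\ell-1\}$. In particular the time is $O(n^{2\ell-1})$, with a hidden constant independent of $\ell$ and $m$.

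## 3 Our lower bounds

This section concerns the min-max version. We show that a clustering on the line can simulate a simple counter program. A different model with non-decreasing counters was used by Bodlaender et al. [2] to prove hardness of scheduling problems.

A *program* has counters $B_1,\dots,B_\ell$, initially 0, and a list of $T$ instructions of two kinds:

- **step** adds 1 to one freely chosen counter;
- **test**$(i,j,\gamma)$, with $i\ne j$ and an integer $\gamma$, requires that $B_i-B_j=\gamma$.

It also has nonnegative integer *targets* $\tau_1,\dots,\tau_\ell$. Let $M\ge1$ be the number of steps. We require that $\sum_j\tau_j=M$, that some target is 0, and that $|\gamma|\le M$ in every test. A run is *accepting* if it passes all tests and ends with $B_j=\tau_j$ for all $j$.

**Lemma 6.** From a program one can construct $n=O(\ell TM)$ points on the line, with integer coordinates and $\ell+1$ colors, in $O(n)$ time. They have an ℓ-diversity clustering of cost at most 1 if and only if the program has an accepting run.

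**Proof.** The colors are $0,1,\dots,\ell$, and several points may share a coordinate. If instruction $s$ is a step, place one point of color 0 at $2s-1$.

For $j\ge1$, the points of color $j$ lie in $\{0,\dots,2T+1\}$. We specify the number $A_j(z)$ of those with coordinate at most $z$. Set $A_j(z)=(2z+1)M$, with two exceptions.

1. If instruction $s$ is test$(i,j,\gamma)$ and $z=2s-2$, then
$$A_i(z)=A_i(z+1)=(2z+2)M,\qquad A_j(z)=A_j(z+1)=(2z+2)M+\gamma.$$
2. For every $j\ge1$, $A_j(2T+1)=(4T+2)M-\tau_j$.

In all cases,

$$A_j(z)\ge(2z+1)M\ \text{ for even } z,\qquad A_j(z)\le(2z+1)M\ \text{ for odd } z.\tag{3}$$

So $A_j(z)\le A_j(z+1)$ for odd $z$. For even $z$ the same inequality is immediate from the definition. Hence the point set is well defined, and $n=\ell(4T+2)M$.

(⇒) Take a clustering of cost at most 1. Each cluster lacks at most one color, so a cluster lacking a color $j\ge1$ contains a point of color 0. At each step, raise $B_j$ if the cluster containing that step's point lacks color $j$. If it lacks no color, raise nothing for now.

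Let $k$ be the number of clusters. The final value of $B_j$ is the number of clusters lacking color $j$. This is $\tau_j+\Delta$, where $\Delta=k-(4T+2)M$. Some target is 0, so $\Delta\ge0$. The final values sum to at most $M$, so $\Delta\le0$. Thus the targets are met, and every step does raise a counter.

Suppose that instruction $s$ is test$(i,j,\gamma)$. Let $z=2s-2$, and let $Y$ be the number of clusters whose leftmost coordinate is at most $z$. The points of color 0 in these clusters are exactly those of the steps before $s$. Colors $i$ and $j$ have no point at $z+1$, so these clusters contain exactly $A_i(z)$ points of color $i$ and $A_j(z)$ points of color $j$. At the test we therefore have $B_i-B_j=(Y-A_i(z))-(Y-A_j(z))=\gamma$.

(⇐) Take an accepting run. For $0\le z\le2T$ let $Y(z)=(2z+2)M$. If $z=2s-2$ and instruction $s$ is test$(i,j,\gamma)$, add to $Y(z)$ the value of $B_i$ at that test. With $Y(-1)=0$, create $Y(z)-Y(z-1)\ge1$ empty clusters of *type* $z$.

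For each step $s$, put its point in one cluster of type $2s-1$, and let that cluster omit the color of the counter raised by the step. Apart from these omissions, every cluster is to receive one point of each color $1,\dots,\ell$. All clusters will then be colorful and have $\ell$ points.

Let $F_j(z)$ count the clusters of type at most $z$ that are to receive color $j$. We claim that

$$A_j(z)\le F_j(z)\le A_j(z+1)\qquad(0\le z\le2T).\tag{4}$$

We always have $(2z+1)M\le F_j(z)\le(2z+3)M$. This gives (4) for odd $z$, by (3). It also gives (4) for even $z$ when no exception applies to color $j$. In exception 1, we have $F_i(z)=Y(z)-B_i=(2z+2)M$ and $F_j(z)=Y(z)-B_j=(2z+2)M+\gamma$, so (4) holds with equality. In exception 2, we have $F_j(2T)=A_j(2T+1)$. This proves the claim.

Hand out the points of each color $j\ge1$ from left to right, to the clusters that are to receive it, in order of type. All points are used, since $F_j(2T)=A_j(2T+1)$. By (4), a cluster of type $z$ receives only points at $z$ or $z+1$. So the cost is at most 1. □

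For a vector $u$ of nonnegative integers, let $|u|$ be the sum of its entries.

**Lemma 7.** Let $u_1,\dots,u_r\in\mathbb Z_{\ge0}^D$ be nonzero, where $r\ge1$, and let $U=\sum_i|u_i|$. Let $v\in\mathbb Z_{\ge0}^D$ satisfy $|v|\le U$. For any $\ell\ge2D+7$ one can construct, in time linear in its size, a program with $\ell$ counters, $M=O(U)$ and $T=O(DU)$. It has an accepting run if and only if $\sum_i\beta_iu_i=v$ for some $\beta\in\{0,1\}^r$.

**Proof.** We use $D+3$ *registers* $y_1,\dots,y_D,f,g,w$, each consisting of two counters called *twins*. All other counters have target 0, so an accepting run never raises them. Let $o$ be one of those counters.

For two registers $a,b$, let add$(a,b)$ denote this sequence:

1. Do a step.
2. Test equality of the twins in every register other than $a,b$.
3. Do a step.
4. Test equality of the twins in every register.

If all twins were equal beforehand, the two steps must raise both twins of $a$ or both twins of $b$. Either choice passes these tests. So we may treat each register as one number, and add$(a,b)$ raises either $a$ or $b$ by 1. A test on a register uses its first twin.

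For $i=1,\dots,r$ the program has the block below. In it, $\kappa$ denotes the number of earlier iterations of the inner loop, counted over all blocks.

```
add(f,w)
for each j = 1,...,D, repeated (u_i)_j times:
    add(g,w);    test g − f = κ − (i−1)
    add(g,y_j);  test g − o = κ + 1
add(f,w);  test f − o = i
```

The block starts with $f=i-1$. After its first line, $f=i-1+\beta_i$ for a freely chosen $\beta_i\in\{0,1\}$. An iteration starts with $g=\kappa$, and its first test forces $g=\kappa+\beta_i$. Its second test then forces add$(g,y_j)$ to raise $y_j$ if $\beta_i=1$, and $g$ if $\beta_i=0$. The last line brings $f$ to $i$. Thus all tests of the block can be passed for either value of $\beta_i$, and the block then adds exactly $\beta_iu_i$ to $(y_1,\dots,y_D)$.

There are $2(r+U)$ add operations, so $M=4(r+U)\le8U$ and $T=O(DU)$. All test constants have absolute value at most $M$. Give both twins of each register the targets

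$$(y_1,\dots,y_D)=v,\qquad f=r,\qquad g=U,\qquad w=r+U-|v|.$$

Over all counters these sum to $M$. The tests force the targets of $f$ and $g$. If $(y_1,\dots,y_D)=v$, the target of $w$ is then met by counting. So an accepting run exists exactly when $\sum_i\beta_iu_i=v$ for some $\beta$. □

We use ETH in the following form, which follows from the sparsification lemma of Impagliazzo, Paturi and Zane [6]. There is a $\delta>0$ such that 3-SAT cannot be solved in $O(2^{\delta N})$ time, where $N$ is the number of variables plus the number of clauses.

**Theorem 2.** Consider the min-max version on the line with $m=\ell+1$, and fix $1\le\rho<2$.

(a) If $\ell$ is part of the input, then finding a $\rho$-approximate solution is NP-hard.

(b) Under ETH there is an $\varepsilon>0$ such that, for every sufficiently large fixed $\ell$, no algorithm finds a $\rho$-approximate solution in $O(n^{\varepsilon\ell})$ time.

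**Proof.** We start with the textbook reduction from 3-SAT to subset sum [3]. Use $N$ positions, one for each variable and one for each clause. For each literal, take the 0/1 vector with ones at its variable and at the clauses containing it. For each clause, take two copies of its unit vector. The target has 1 at each variable and 3 at each clause. Some of the vectors sum to the target if and only if the formula is satisfiable.

Let $D=\lfloor(\ell-7)/2\rfloor$. Divide the positions into $D$ groups of size at most $\lceil N/D\rceil$, and read each group as a number in base 6. At most five vectors have a one in any position, so no carries occur. We get an equivalent input for Lemma 7 with $|v|\le U\le6D\cdot6^{N/D}$. Lemmas 7 and 6 then give a clustering instance with

$$n=O(\ell DU^2)=O(\ell^4\,36^{N/D}).$$

If the formula is satisfiable, this instance has a solution of cost at most 1. Otherwise every solution has cost at least 2, because the coordinates are integers. So a $\rho$-approximation algorithm decides satisfiability. If distinct coordinates are required, shift the points by distinct amounts in $[0,\eta]$, where $\eta>0$ satisfies $\rho(1+\eta)<2-\eta$.

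(a) Take $\ell=2N+7$. Then $D=N$ and $n=O(N^4)$, so the reduction is polynomial.

(b) Let $\varepsilon=\delta/32$, and fix $\ell\ge\max\{24,1/\varepsilon\}$. Then $D\ge\ell/3$, so $n=O(2^{16N/\ell})$. Building the instance and running an $O(n^{\varepsilon\ell})$ time algorithm would take $2^{\delta N/2}N^{O(1)}$ time. This contradicts ETH. □

In particular, under ETH the bound of [1] cannot be improved to $\varphi(m)\,n^{o(m)}$, nor that of Theorem 1 to $\varphi(\ell)\,n^{o(\ell)}$, for any function $\varphi$.

## 4 Conclusion

On the line, the min-max and min-sum versions of ℓ-diversity clustering can be solved in $O(n^{2\ell-1})$ time for any number of colors. For the min-max version, an exponent linear in $\ell$ is necessary under ETH, and every approximation ratio below 2 is NP-hard when $\ell$ is part of the input.

We leave open the best constant in the exponent, and whether the min-sum version is NP-hard on the line.

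## References

[1] T. Akagi and S. Nakano, "ℓ-diversity clustering on the line", Proc. of FIT2016, A-001, 2016.

[2] H. L. Bodlaender, C. Groenland, J. Nederlof and C. M. F. Swennenhuis, "Parameterized problems complete for nondeterministic FPT time and logarithmic space", Proc. of FOCS 2021; arXiv:2105.14882.

[3] T. H. Cormen, C. E. Leiserson, R. L. Rivest and C. Stein, "Introduction to Algorithms", 3rd edition, Section 34.5.5, MIT Press, 2009.

[4] G. Ghinita, P. Karras, P. Kalnis and N. Mamoulis, "Fast data anonymization with low information loss", Proc. of VLDB 2007, pp.758-769, 2007.

[5] P. Hell and D. G. Kirkpatrick, "Packings by cliques and by finite families of graphs", Discrete Mathematics, 49, pp.45-59, 1984.

[6] R. Impagliazzo, R. Paturi and F. Zane, "Which problems have strongly exponential complexity?", Journal of Computer and System Sciences, 63, pp.512-530, 2001.

[7] J. Li, K. Yi and Q. Zhang, "Clustering with diversity", Proc. of ICALP 2010, LNCS 6198, pp.188-200, 2010.
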